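# How Many Device Types Can You Afford? Client Recruitment without the Exponential Cost of Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Before federated training begins, an operator must choose its clients under a budget and a limit on the expected completion time. Ruan, Zhang and Joe-Wong solved this problem by a dynamic program whose running time is exponential in the number of device groups. We remove that dependence in two ways. First, we give a polynomial-time approximation scheme that meets both constraints exactly, even when all $K$ clients have different devices. For their objective it achieves ratio $1+\epsilon$ with exponent $1/(2\epsilon)+O(1)$. It also handles arbitrary finitely supported runtimes, for which this exponent is optimal up to an additive constant under the Orthogonal Vectors hypothesis for tuples. Second, if the time limit may be exceeded by a factor $1+\delta$, we attain the exact optimal value and replace the exponential factor by $2^{O(\log^3(1/\delta))}$ times a polynomial. Consequently, for all but a small set of time limits, the original problem can be solved exactly in time quasi-polynomial in the number of clients and the numerical data.

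**Index Terms**—Federated Learning, Client Recruitment, Approximation Schemes, Knapsack

## 1 Introduction

A federated learning operator commits to its clients before it sees any model update. Each additional client brings data, but also charges a price and may delay every training round. Ruan, Zhang and Joe-Wong [1] formalized this tradeoff as the **client recruitment** problem and showed that it is NP-hard. Their main result [1, Proposition 5] is an exact algorithm with running time

$$O\Big(K I_c I_s\prod_{z=1}^N M_t^z\Big). \tag{1}$$

Here $I_c$ is the budget and $I_s$ is the total quality score. The clients form $N$ groups of identical devices, and $M_t^z$ bounds the number recruited from group $z$. If each group has two clients, the product can be $2^{K/2}$.

Improving (1) raises three **challenges**. First, the objective contains a ratio and is not monotone, so discarding a few clients can change it in either direction. Second, the completion time depends on the entire runtime distribution of every recruited client. Third, the time limit is a hard constraint. A few clients may consume almost all of it, and the others must then fit into an exponentially small remainder.

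The **contributions of this paper** are:

- We give an *approximation scheme for any number of device groups* that violates neither constraint (Proposition 2).
- We attain the *exact optimal value* with a small tolerance on the time limit (Proposition 3). This yields exact, feasible solutions for most limits (Corollary 1).
- We show that the *exponent of the approximation scheme* must grow with $1/\epsilon$ unless FPT = W[1]. For general runtimes we determine it, conditionally, up to an additive constant (Proposition 1).

Table 1 compares the guarantees. There, $f^*$ is the optimum, $I$ is the time limit per round, $L$ is the input length, and $\beta$ is a model constant whose default in [1] is $1/2$.

**TABLE 1.** Guarantees. Every algorithm respects the budget.

| Result | Objective at most | Time per round at most | Running time |
|---|---|---|---|
| [1, Proposition 5] | $f^*$ | $I$ | (1) |
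| Proposition 2 | $(1+\epsilon)f^*$ | $I$ | $2^{\mathrm{poly}(1/\epsilon)}K^{\beta/\epsilon+2}L^{O(1)}$ |
| Proposition 3(a) | $f^*$ | $(1+\delta)I$ | $2^{O(\log^3(1/\delta))}(I_c+1)(I_s+1)L^{O(1)}$ |
| Proposition 3(b) | $(1+\epsilon)f^*$ | $(1+\delta)I$ | $2^{O(\log^3(1/\delta))}(L/\epsilon)^{O(1)}$ |

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the problem and proves the lower bounds. Section 5 gives the algorithms, and Section 6 concludes.

## 2 Related Works

We know of no earlier improvement of (1), and of no approximation scheme for client recruitment with an unbounded number of groups.

The closest stochastic results concern expected extrema. Eppstein and Lueker [2] represent distributions by negative logarithms of probabilities and exploit the resulting convexity. They minimize an expected maximum exactly under a cardinality constraint when the common support has constant size. We use their representation, and their geometric scaling of atoms appears in one of our reductions. Liu [3] gives approximation schemes for minimizing expected top-$k$ sums, including the maximum, over covering and exact-sum families. There the expectation is the objective and is itself approximated, with a running-time exponent polynomial in the inverse accuracy. Our Proposition 2 allows no error in the expectation, and the exponent in Proposition 3 does not depend on the accuracy.

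Enumerating the most profitable items is classical for multidimensional knapsack [4]. Bringmann, Kulik and Węgrzycki [5] recently gave a faster scheme. One of its ingredients creates slack in all but one linear constraint and treats the last exactly by dynamic programming. Our rounding step is the two-constraint case of that idea. Our lower bounds use the unit-profit gap of Kulik and Shachnai [6]. Refutations of the Exponential Time Hypothesis were announced in 2026 (see [5]), so we assume neither it nor its strong form.

Turning a ratio into a parametric linear objective goes back to Dinkelbach [7]. Nonlinear objectives of fixed rank are known to admit approximation schemes [8], but our time constraint has unbounded rank. The new step that overcomes this is Lemma 3. It gives a polynomial family of tangent planes whose error is repaid by an arbitrarily small relative reduction in load. Lemma 5 adapts the known fact that Laplace transforms have polylogarithmic metric entropy [9].

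## 3 System Modeling

### 3.1 Accuracy and Cost

Client $k\in[K]$ has an integer data size $n_k\ge1$, a score $s_k\ge0$ (smaller is better) and a price $c_k\ge0$. For any vector $v$, write $v(S)=\sum_{k\in S}v_k$. The objective of [1] is

$$f(S)=\frac{A(S)}{n(S)}+n(S)^{-\beta},\qquad A(S)=\sum_{k\in S}n_ks_k,$$

where $\beta\in(0,1)$ is a fixed rational. We set $f(\emptyset)=\infty$ and $I_s=A([K])$.

### 3.2 Completion Time

Client $k$ is active with probability $p_k\in(0,1)$. In [1], this is the stationary probability of a failure and recovery chain. An active client takes time $Y_k\ge0$, and clients are independent. A round ends when all clients have replied or at the deadline $E_0$. Put $F_k(y)=p_k\Pr(Y_k\le y)$. The expected length of a round is

$$G(S)=E_0-\Phi(S),\qquad \Phi(S)=\int_0^{E_0}\prod_{k\in S}F_k(y)\,dy .$$

We consider two runtime models.

- **Model E:** $Y_k$ is exponential with rate $\lambda_k$. This is the model of [1], with no restriction on the number of groups. By [1, (13) and (15)], $G$ is their completion time divided by the number of rounds.
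- **Model F:** $Y_k$ has an arbitrary finite support, listed with its probabilities.

## 4 Problem Formulation

**Problem 1.** *Client Recruitment* [1, Problem 2]

$$\min_{S\subseteq[K]} f(S)\quad\text{s.t.}\quad c(S)\le I_c,\qquad G(S)\le I .$$

Every subset of a feasible set is feasible. We assume $0<I<E_0$, since a larger limit is void and can be deleted. With $\theta=E_0-I$, the time constraint reads $\Phi(S)\ge\theta$. We write $S^*$ for an optimal set and $f^*=f(S^*)$. An algorithm that finds no nonempty set reports failure.

Inputs are rational. After increasing $L$ by a constant factor, we may assume that $K\le L$ and that all positive input numbers, $\theta$, and each $1-p_k$ lie in $[2^{-L},2^L]$.

Our algorithms are deterministic, and running times count bit operations, with one exception. In Model E, Algorithm 1 tests $G(S)\le I$ for sets of at most $q$ clients, where $q$ is a constant parameter. This compares an explicit sum of exponentials with a rational. We count it as one step, as [1, Algorithm 3] does for every set. Performing the test to $b$ bits instead costs a factor $\mathrm{poly}(b)$ and permits a violation of at most $2^{-b}$.

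We first determine what can be expected of an approximation scheme, using two standard problems.

- *$\ell$-OV* gives $\ell$ lists of $M$ vectors in $\{0,1\}^d$. It asks for one vector $v^i$ from each list such that $\sum_j\prod_i v^i_j=0$. The $\ell$-OV hypothesis [10] excludes time $O(M^{\gamma}\mathrm{poly}(d))$ for every $\gamma<\ell$.
- *$\ell$-SUM* gives $M$ integers in $[1,Z]$ and asks whether $\ell$ of them sum to a target $t$. It is W[1]-hard with parameter $\ell$ [11].

**Proposition 1.** *Fix $q\ge1$ and let $\ell=q+1$. Suppose an algorithm finds a feasible set with $f(S)<(1+1/q)^\beta f^*$ in time $O(L^\gamma)$, where $\gamma\ge1$.*

*(a) If it works in Model F, then $\ell$-OV can be solved in time $O(M^\gamma\mathrm{poly}(d))$.*

*(b) If it works in Model E, even just for equal rates, then $\ell$-SUM can be solved in time $O(M^\gamma\mathrm{poly}(\log Z))$. Moreover, Model E has no $(1+\epsilon)$-approximation in time $C(\epsilon)L^{O(1)}$, for computable $C$, unless FPT = W[1].*

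*Proof.* Set $n_k=1$ and $s_k=0$, so that $f(S)=|S|^{-\beta}$. The algorithm returns at least $\ell$ clients exactly when some set of $\ell$ clients is feasible.

(a) Let $D=2^{\ell-1}d$. Use $r=1,\dots,D$ to index the pairs $(j,\chi)$ with $j\in[d]$, $\chi\in\{\pm1\}^\ell$ and $\prod_i\chi_i=-1$. Let $[0,E_0)$ consist of consecutive half-open intervals of lengths $4^{-\ell r}$, and put $C=(\ell+1)^{\ell+1}$. A vector $v$ in list $i$ becomes a client $k$ with

$$c_k=(\ell+1)^i,\qquad p_k=2^{c_k-C},\qquad b_{kr}=1+\frac{\chi_iv_j}{2\ell}.$$

On interval $r$, set $\Pr(Y_k\le y)=4^{r-D-1}b_{kr}$. These values increase with $r$ and stay below $1$. The remaining mass is placed at $E_0$. Let

$$I_c=\sum_{i=1}^\ell(\ell+1)^i,\qquad \theta=2^{I_c-\ell C}4^{-\ell(D+1)}D .$$

For $|S|=\ell$ we obtain

$$\frac{\Phi(S)}{\theta}=2^{c(S)-I_c}\cdot\frac1D\sum_r\prod_{k\in S}b_{kr}.$$

Each product is below $2$, so feasibility forces $c(S)=I_c$. Reading this equation in base $\ell+1$ shows that $S$ has one vector from each list.

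Now expand the products. Every nonempty proper subproduct of the signs sums to zero over $\chi$, and hence

$$\sum_r\prod_{k\in S}b_{kr}=D-2^{\ell-1}(2\ell)^{-\ell}\sum_j\prod_i v_j^i .$$

Thus $S$ is feasible exactly when it solves the $\ell$-OV instance. For fixed $\ell$, the input length is $O(Md^2)$.

(b) Let the integers be $z_k$, and assume $t\le \ell Z$. Put $\kappa=(2\ell Z)^{-2}$ and

$$\lambda_k=E_0=1,\qquad c_k=z_k,\qquad I_c=t,\qquad p_k=(1+\kappa z_k)/2 .$$

Let $\Gamma=2^{-\ell}\int_0^1(1-e^{-y})^\ell dy$. For $|S|=\ell$, we have $\Phi(S)=\Gamma\prod_{k\in S}(1+\kappa z_k)$. Since $e^u\le1+u+u^2$ on $[0,1]$,

$$1+\kappa z(S)\le \Phi(S)/\Gamma\le1+\kappa z(S)+\kappa/4 .$$

Choose a rational $\theta$ with $1+\kappa t-3\kappa/4<\theta/\Gamma\le1+\kappa t$. As $\Gamma\ge2^{-O(\ell)}$, this takes time $\mathrm{poly}(\ell,\log Z)$. The time constraint now says $z(S)\ge t$, and the budget says $z(S)\le t$. The reduction is polynomial also when $\ell$ varies, which gives the last claim. □

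For $\ell=\lfloor\beta/\epsilon\rfloor\ge2$, we have $(1+1/q)^\beta>1+\beta/\ell\ge1+\epsilon$. Under the $\ell$-OV hypothesis, ratio $1+\epsilon$ in Model F therefore needs exponent at least $\lfloor\beta/\epsilon\rfloor$.

## 5 The Client Recruitment Algorithms

Throughout this section, $\eta\le1/10$ is the reciprocal of an integer. All implied constants in exponents are independent of the accuracy parameters.

### 5.1 Linearizing the Objective and the Completion Time

The unconstrained optimum recruits the clients below a score threshold [1, Proposition 4]. With constraints, a threshold $\sigma$ still determines suitable linear profits,

$$\pi_k=n_k(\sigma-s_k).$$

**Lemma 1.** *For $\alpha\in[1,4]$, there is a threshold $\sigma$ among $O(L/\eta)$ explicitly known powers of $1+\eta$ such that $\pi(S^*)>0$ and*

$$\pi(S)\ge\pi(S^*)/\alpha\quad\Longrightarrow\quad f(S)\le(1+\eta)\alpha^\beta f^* .$$

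*Proof.* Put $\bar s=A(S^*)/n(S^*)$, $m=n(S^*)/\alpha$ and $\sigma^*=\bar s+\beta m^{-\beta}$. Then $\beta/n([K])\le\sigma^*\le\max_ks_k+4$. The powers of $1+\eta$ covering this range include some $\sigma\in[\sigma^*,(1+\eta)\sigma^*]$.

The hypothesis gives $\pi(S)\ge m(\sigma-\bar s)\ge\beta m^{1-\beta}>0$. By the weighted arithmetic–geometric mean inequality,

$$n(S)^{-\beta}\le(1-\beta)m^{-\beta}+\beta m^{1-\beta}/n(S).$$

Therefore

$$f(S)=\sigma-\frac{\pi(S)}{n(S)}+n(S)^{-\beta}\le\sigma+(1-\beta)m^{-\beta}\le(1+\eta)(\bar s+m^{-\beta}),$$

and $\bar s+m^{-\beta}\le\alpha^\beta f^*$. □

For this $\sigma$, let $S^+$ consist of the members of $S^*$ with positive profit. It is feasible and has $\pi(S^+)\ge\pi(S^*)$.

We next discretize time. Define the *load* $h_k(y)=-\ln F_k(y)$. It is nonincreasing and at least $1-p_k\ge2^{-L}$. Put $\zeta=\eta2^{-2L}/4$.

**Lemma 2.** *In time $\mathrm{poly}(L/\eta)$, we can find points $0\le y_1<\dots<y_{J+1}=E_0$ with $y_1\le\zeta$, and values $a_{kj}\in\mathbb Q\cup\{\infty\}$ that are nonincreasing in $j$, such that*

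$$(1-\eta)a_{kj}\le h_k(y)\le a_{kj}\qquad\text{on the cell }[y_j,y_{j+1}). \tag{2}$$

*The finite $a_{kj}$ are at most $\mathrm{poly}(L/\eta)$. In Model E, all are finite, $y_1>0$, and $y_{j+1}\le(1+\eta^2)y_j$.*

*Proof.* In Model F, take $y_1=0$ and cut at all atoms. Each load is then constant on every cell, and its finite values are $O(L)$.

In Model E, take $y_1=\zeta$ and a geometric grid of ratio $1+\eta^2/(L+1)$, truncated at $E_0$. With $u=\lambda_ky$,

$$|y\,h_k'(y)|=\frac{u}{e^u-1}\le(1+u)e^{-u}\le(L+1)\max\{e^{-u},e^{-L}\}\le(L+1)h_k(y).$$

So $\ln h_k$ varies by at most $\eta^2$ on a cell. Also, $h_k(y_1)=O(L+\log(1/\eta))$.

In both models, round $h_k(y_j)$ up by a factor of at most $1+\eta/2$, and take running minima over $j$. This gives (2). □

Write $a(S)$ for the vector with entries $\sum_{k\in S}a_{kj}$. Given cell masses $\nu_j>0$ and a vector $g\in[0,\infty]^J$, define

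$$\Psi(x)=\sum_j\nu_je^{-x_j},\qquad \Lambda_g(x)=\sum_{j:\,g_j<\infty}\nu_je^{-g_j}(1+g_j-x_j).$$

The affine function $\Lambda_g$ is the tangent to $\Psi$ at $g$. Convexity gives

$$\Lambda_g(x)\le\Psi(x)\qquad\text{for all }x,g. \tag{3}$$

A lower bound on $\Lambda_g(a(S))$ is thus a knapsack constraint that certifies the same lower bound on $\Psi(a(S))$.

### 5.2 Optimization with a Hard Time Limit

**Proposition 2.** *In either model, for every integer $q\ge1$ and $\xi\in(0,1]$, Algorithm 1 returns a feasible set with*

$$f(S)\le(1+\xi)(1+1/q)^\beta f^*$$

*in time $2^{O(\xi^{-4})}K^qL^{O(1)}$. In particular, for $\epsilon\in(0,1]$, ratio $1+\epsilon$ is attained in time $2^{\mathrm{poly}(1/\epsilon)}K^{\beta/\epsilon+2}L^{O(1)}$.*

The ratio $(1+1/q)^\beta$ is the same threshold that appears in Proposition 1. The proof fixes the $q$ most profitable clients and reduces the load of the others slightly. The next lemma shows that this reduction pays for replacing $\Psi$ by a tangent from a short list, however small the load is.

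**Lemma 3.** *Given rational masses $\nu$ and an integer $Z\ge1$, we can list $2^{O(\eta^{-4})}J^4Z$ vectors $g$ with the following property. For every nonincreasing $x\in([0,Z]\cup\{\infty\})^J$, some listed $g$ satisfies*

$$\Lambda_g((1-\eta)x)\ge\Psi(x). \tag{4}$$

*Each vector is produced in polynomial time, and its finite entries are rationals bounded by $Z+\mathrm{poly}(1/\eta)$.*

*Proof.* Let $M=\lceil\eta^{-1}\ln(6/\eta)\rceil$. Since $x$ is monotone, each of the three ranges below is an interval of cells. We prove (4) separately for the terms in each range.

*Small loads, $x_j<2\eta$.* Set $g_j=0$. Then $e^{-x_j}\le1-x_j+x_j^2/2\le1-(1-\eta)x_j$.

*Large loads, $x_j\ge M$.* If none is finite, set all these $g_j=\infty$. Otherwise, for each integer $i\ge M$, let $m_i$ be the mass of the cells with $i\le x_j<i+1$. Choose $i$ maximizing $m_ie^{-(1-\eta)i}$, and call the maximum $X$.

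Set $g_j=(1-\eta)(i+1)$ on that interval of cells, and $g_j=\infty$ on the other cells with large load. On the chosen interval, $g_j\ge(1-\eta)x_j$. The contribution to the left side of (4) is therefore at least $X/e$. The contribution to the right side is at most

$$\sum_{i'\ge M}m_{i'}e^{-i'}\le X\,\frac{e^{-\eta M}}{1-e^{-\eta}}\le X\,\frac{\eta/6}{\eta/2}=\frac X3 .$$

*Intermediate loads, $2\eta\le x_j<M$.* Let $V$ be their total mass, and put $r=M/\eta$ and $Q=2r3^M/\eta^2$. Mark each cell at which the running total of mass first reaches one of $V/Q,2V/Q,\dots,V$. Make each marked cell a block, and make each maximal run of unmarked cells a block. There are at most $2Q+1$ blocks, and every unmarked block has mass below $V/Q$.

The *level* of a cell is $\lfloor x_j/\eta\rfloor$. Call a block *pure* if its cells have equal levels. Levels are monotone and take at most $r$ values, so at most $r$ blocks are impure. These blocks are unmarked, and their total mass is at most $rV/Q\le V/2$.

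Set $g_j=\infty$ on impure blocks, which loses at most $rV/Q$ in (4). On pure blocks, set $g_j=\eta\lfloor x_j/\eta\rfloor$. With $u=x_j-g_j\in[0,\eta)$, the gain per unit of mass is

$$e^{-g_j}\big(1-u+\eta x_j-e^{-u}\big)\ge e^{-g_j}\big(\eta x_j-u^2/2\big)\ge e^{-M}\eta^2 .$$

The total gain is at least $e^{-M}\eta^2V/2\ge rV/Q$, which covers the loss.

*Counting.* The two boundaries between the ranges have $O(J^2)$ choices. Together with $\nu$, they determine the blocks. The interval with large load and its integer $i$ have $O(J^2Z)$ choices. Finally, the pure blocks of each level form a possibly empty interval of blocks. This gives at most $(2Q+2)^{2r}=2^{O(M^2/\eta)}=2^{O(\eta^{-4})}$ choices. We list all combinations. □

**Lemma 4.** *For any $H\subseteq[K]$, in time $2^{|H|+O(\eta^{-4})}L^{O(1)}$ we can list $2^{O(\eta^{-4})}L^{O(1)}$ pairs $(w,B)$. Here $B>0$ is rational, and each $w_k$ is a positive rational or $\infty$. For every $R$ disjoint from $H$:*

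*(i) If $w(R)\le B$ for some listed pair, then $G(H\cup R)\le I$.*

*(ii) If $R\neq\emptyset$ and $G(H\cup R)\le I$, then $(1-5\eta)w(R)\le B$ for some listed pair.*

*Proof.* Compute nonnegative multiples $\nu_j$ of $\zeta/(2J)$ such that

$$0\le\int_{y_j}^{y_{j+1}}\prod_{k\in H}F_k(y)\,dy-\nu_j\le\zeta/J .$$

The integrand is constant in Model F and is a sum of $2^{|H|}$ exponentials in Model E. Delete the cells with $\nu_j=0$.

Apply Lemma 3 with $Z=\mathrm{poly}(L/\eta)$ bounding all finite entries of the vectors $a(R)$. For each listed $g$ that has a finite entry, set

$$w_k=\sum_{j:\,g_j<\infty}\nu_je^{-g_j}a_{kj},\qquad B=\Lambda_g(0)-\theta .$$

If $w(R)\le B$, then (2) and (3) give

$$\Phi(H\cup R)\ge\Psi(a(R))\ge\Lambda_g(a(R))\ge\theta .$$

This proves (i).

For (ii), the other half of (2) gives $\Psi((1-\eta)a(R))\ge\theta-2\zeta$. Every entry of $a(R)$ is at least $2^{-L}$, so

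$$\Psi((1-2\eta)a(R))\ge(1+\eta2^{-L})(\theta-2\zeta)\ge\theta+\eta2^{-2L}-4\zeta=\theta .$$

Lemma 3, applied to $x=(1-2\eta)a(R)$, supplies a $g$ with $\Lambda_g((1-\eta)x)\ge\theta$. This $g$ has a finite entry because $\theta>0$, and its pair satisfies

$$(1-\eta)(1-2\eta)w(R)\le B. \tag{5}$$

It remains to make the pairs rational. Round each $w_k$ up and each $B$ down, and discard pairs whose rounded $B$ is not positive. This preserves (i). Every $w_k$ is at least $2^{-\mathrm{poly}(L/\eta)}$, and so is the $B$ in (5). Hence $\mathrm{poly}(L/\eta)$ bits suffice for each of the two roundings to cost at most a factor $1-\eta$ in (5). Since $(1-\eta)^3(1-2\eta)\ge1-5\eta$, (ii) follows. □

**Algorithm 1** *Tangent Recruitment.* Solving Problem 1 with a hard limit.

1. Set $\eta=1/\lceil30/\xi\rceil$. Record every nonempty feasible set of at most $q$ clients.
2. For each threshold $\sigma$ in Lemma 1, each set $H$ of $q$ clients with positive profits and $c(H)\le I_c$, and each pair $(w,B)$ listed for $H$ by Lemma 4:
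   - Keep the clients $k\notin H$ with $w_k<\infty$ and $0<\pi_k\le\min_{i\in H}\pi_i$.
   - Set $\hat w_k=\lceil Kw_k/(\eta B)\rceil$ and $\hat\pi_k=\lfloor K\pi_k/(\eta\pi(H))\rfloor$.
   - Among the kept clients, find $R$ maximizing $\hat\pi(R)$ subject to $\hat w(R)\le K/\eta$ and $c(R)\le I_c-c(H)$. Record $H\cup R$.
3. Return the recorded set with the least $f$.

*Proof.* (Proposition 2) The condition $\hat w(R)\le K/\eta$ implies $w(R)\le B$. By Lemma 4(i), every recorded set is feasible.

The inner maximization is solved by a table holding the least cost for each pair $(\hat w(R),\hat\pi(R))$. Clients are processed one at a time, and each is either taken or skipped. The table has $O(K^3/\eta^2)$ entries. Since $\sum_{i\le q}\binom Ki2^i\le e^2K^q$, the running time is as claimed.

Take $\sigma$ from Lemma 1 with $\alpha=(1+1/q)/(1-12\eta)\le4$. It suffices to show that some recorded set has profit at least $\pi(S^+)/\alpha$. If $|S^+|\le q$, then $S^+$ itself is recorded.

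Otherwise, let $H$ contain its $q$ most profitable clients and put $R=S^+\setminus H$. Every client of $R$ has profit at most $\pi(S^+)/(q+1)$. Choose $(w,B)$ by Lemma 4(ii).

Order $R$ by increasing $\pi_k/w_k$. Delete the shortest prefix of weight at least $6\eta w(R)$, leaving $R'$. Without its last client, this prefix has less than a $6\eta$ fraction of the weight. By the ordering, it then has at most that fraction of the profit. Hence

$$\pi(R')\ge(1-6\eta)\pi(R)-\frac{\pi(S^+)}{q+1},\qquad w(R')\le\frac{1-6\eta}{1-5\eta}B\le(1-\eta)B .$$

The second inequality gives $\hat w(R')\le K(1-\eta)/\eta+K=K/\eta$. So $R'$ is a candidate in the inner maximization. Rounding the profits loses at most $\eta\pi(H)$, and the recorded set has profit at least

$$\Big(1-\frac1{q+1}-6\eta\Big)\pi(S^+)\ge\frac{\pi(S^+)}{\alpha}.$$

The stated ratio follows from Lemma 1 and $(1+\eta)/(1-12\eta)\le1+\xi$.

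For the last claim, take $q=\lceil\beta/\epsilon\rceil+1$ and $\xi=\epsilon^2/4$. Then $(1+1/q)^\beta\le1+\beta/q\le1+\epsilon-\epsilon^2/2$, so the ratio is at most $1+\epsilon$. □

### 5.3 Optimization with a Time Tolerance

In the instances of Proposition 1, feasibility depends on very small differences in completion time. We now show that, in the model of [1], a small tolerance removes the obstruction.

**Proposition 3.** *Consider Model E, and let $\delta\in(0,1/2]$. We can find a set with $c(S)\le I_c$ and $G(S)\le(1+\delta)I$ that has either of the following guarantees.*

*(a) $f(S)\le f^*$, in time $2^{O(\log^3(1/\delta))}(I_c+1)(I_s+1)L^{O(1)}$, provided that $I_c$, the $c_k$ and the $n_ks_k$ are integers, as in [1].*

*(b) $f(S)\le(1+\epsilon)f^*$, in time $2^{O(\log^3(1/\delta))}(L/\epsilon)^{O(1)}$, for any $\epsilon\in(0,1]$.*

Use the cells of Lemma 2 with $\nu_j=y_{j+1}-y_j$, and write $U_g=E_0-\Lambda_g$. By (2) and (3), every set $S$ satisfies

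$$G(S)\le U_g(a(S))=b+w(S), \tag{6}$$

where $b=U_g(0)$ and $w_k=\sum_j\nu_je^{-g_j}a_{kj}$. We have $b\ge0$ because $e^{-u}(1+u)\le1$. Exponential runtimes have analytic loads, so few tangents are needed to make (6) nearly tight.

**Lemma 5.** *We can list $2^{O(\log^3(1/\eta))}$ vectors $g$, each in time $\mathrm{poly}(L/\eta)$, such that every nonempty $S$ with $G(S)\le I$ has a listed $g$ with $U_g(a(S))\le(1+11\eta)I$.*

*Proof.* Let $h(y)=\sum_{k\in S}h_k(y)$, defined for all $y>0$. Put $x_j=h(y_j)$ and $D=\sum_j\nu_j(1-e^{-x_j})$. By (2), $h(y)\ge(1-\eta)x_j$ on cell $j$. Concavity of $1-e^{-u}$ then gives $D\le G(S)/(1-\eta)\le I/(1-\eta)$.

Also $a(S)\le x/(1-\eta)$. Since $b\ge0$,

$$(1-\eta)U_g(a(S))\le U_g(x)=y_1+D+\sum_j\nu_jr_j, \tag{7}$$

where $r_j=e^{-x_j}-e^{-g_j}(1+g_j-x_j)$. If $g_j=\infty$, then $r_j=e^{-x_j}$. Otherwise, Taylor's theorem gives $r_j\le(x_j-g_j)^2/2$.

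Let $\tau=\eta I$ and $Y=I/\eta$. Let $z$ be the least positive multiple of $\tau$ below $Y$ with $h(z)\le\ln(1/\eta)$. If there is none, put $z=Y$. We distinguish four kinds of cells.

1. *$y_j\ge Y$.* Set $g_j=0$. Monotonicity gives $y_j(1-e^{-x_j})\le G(S)\le I$, so $1-e^{-x_j}\le\eta$. Then $x_j\le(1-e^{-x_j})/(1-\eta)$, and $r_j\le2\eta(1-e^{-x_j})$.
2. *$y_j\le z-\tau$.* Set $g_j=\infty$. The choice of $z$ gives $r_j<\eta\le2\eta(1-e^{-x_j})$.
3. *$z-\tau<y_j<\min\{z+\tau,Y\}$.* Set $g_j=\infty$. Each such cell has length at most $\eta^2Y=\tau$. Together they contribute at most $3\tau$ to the last sum in (7).
4. *$z+\tau\le y_j<Y$.* Below we arrange $|g_j-x_j|\le\eta$. These cells have total length at most $2Y$, so they contribute at most $\eta^2Y=\tau$.

As $y_1\le\tau$, inequality (7) yields

$$U_g(a(S))\le\frac{5\tau+(1+2\eta)D}{1-\eta}\le(1+11\eta)I .$$

It remains to treat the fourth kind, which occurs only if $z<Y$. The series

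$$h(y)=-\sum_{k\in S}\ln p_k+\sum_{k\in S}\sum_{i\ge1}\frac{e^{-i\lambda_ky}}{i}$$

is analytic for $\operatorname{Re}y>0$. Its coefficients are positive, so $|h(y)|\le h(z)\le\ln(1/\eta)$ whenever $\operatorname{Re}y\ge z$.

Cover $[z+\tau,Y)$ by $O(\log(1/\eta))$ intervals $[z+2^i\tau,z+2^{i+1}\tau)$. An interval with center $y_0$ and half-length $\rho$ has $y_0-z=3\rho$. By Cauchy's estimate, the coefficient of $u^l$ in $h(y_0+\rho u)$ has absolute value at most $3^{-l}\ln(1/\eta)$.

Truncate this series at a degree $d=O(\log(1/\eta))$ that makes the error at most $\eta/2$ for $|u|\le1$. Round the coefficients to multiples of $\eta/(2d+2)$. The resulting polynomial is within $\eta$ of $h$ on the interval. Let $g_j$ be the positive part of its value at $y_j$.

There are $\eta^{-2}$ choices of $z$. There are $O(\log^2(1/\eta))$ coefficients, each with $\mathrm{poly}(1/\eta)$ possible values. We list all choices. □

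**Algorithm 2** *Tolerant Recruitment.* Attaining the optimal value.

1. Set $\eta=1/\lceil15/\delta\rceil$.
2. For each $g$ in Lemma 5:
   - Multiply $b$ and the $w_k$ in (6) by $K/(\eta I)$. Round them down, with error at most $2$, to nonnegative integers $\hat b$ and $\hat w_k$.
   - For every $v\le K(1/\eta+11)-\hat b$, $c\le I_c$ and $s\le I_s$, find a set maximizing $n(S)$ subject to $\hat w(S)=v$, $c(S)=c$ and $A(S)=s$. Record it if it exists and is nonempty.
3. Return the recorded set with the least $f$.

*Proof.* (Proposition 3) The maximization is the take-or-skip recursion of [1], with one coordinate of range $O(K/\eta)$ replacing the $N$ group counts. This gives the running time in (a). By (6), every recorded set satisfies

$$G(S)\le(1+11\eta)I+(2K+2)\eta I/K\le(1+15\eta)I\le(1+\delta)I .$$

By Lemma 5, $S^*$ competes for some table entry. The set stored there has the same $A$ and at least the same $n$, so its objective is at most $f^*$. This proves (a).

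For (b), retain the constraint $\hat b+\hat w(S)\le K(1/\eta+11)$. For some $g$, it is satisfied by $S^*$ and hence by $S^+$. Enumerate the thresholds of Lemma 1 with accuracy $1/\lceil 10/\epsilon\rceil$, and enumerate the largest profit $\pi_0$ in $S^+$. Keep the clients with profit in $(0,\pi_0]$, and round their profits down to multiples of $\epsilon\pi_0/(4K)$.

A table of least costs, indexed by weight and rounded profit, has size $\mathrm{poly}(K/(\eta\epsilon))$. It yields a set within budget whose profit is at least $(1-\epsilon/4)\pi(S^+)$. Lemma 1 with $\alpha=1+\epsilon/3$ bounds the ratio by $(1+\epsilon/10)(1+\epsilon/3)\le1+\epsilon$. □

For most limits, the tolerance can be removed altogether.

**Corollary 1.** *In the setting of Proposition 3(a), fix all data except $I$. Let $P=(I_s+1)\,n([K])$ and $\gamma\in(0,1/2]$. There is an algorithm with running time*

$$2^{O(\log^3(P/\gamma))}(I_c+1)L^{O(1)}$$

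*that never returns an infeasible set. It solves Problem 1 exactly unless $\ln I$ lies in a set of Lebesgue measure at most $\gamma$.*

*Proof.* Run Algorithm 2 with $\delta=\gamma/P$ and limit $I/(1+\delta)$. Its output is feasible for $I$. It is optimal whenever the two limits have the same optimal value.

The optimum is monotone in the limit. It takes at most $P$ finite values, because $f(S)$ depends only on $(A(S),n(S))$. It therefore has at most $P$ jumps. Each jump affects an interval of values of $\ln I$ of length $\ln(1+\delta)\le\gamma/P$. □

## 6 Conclusion

Client recruitment admits a polynomial-time approximation scheme with both constraints enforced, however many device types are present. With exponential runtimes, the exact optimal value can also be attained at a cost quasi-polynomial in the inverse time tolerance. These are complexity results: the accuracy-dependent factors are large, and we have not evaluated the algorithms experimentally.

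Three questions remain open.

- In Model F, the exponent $\beta/\epsilon+O(1)$ is conditionally optimal. In Model E, the reduction from $\ell$-SUM accounts for only about half of it, since $\ell$-SUM can be solved with exponent $\lceil\ell/2\rceil$.
- The factor $2^{O(\log^3(1/\delta))}$ might be reducible to a polynomial.
- Corollary 1 does not give exact solutions at the exceptional limits.
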